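\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\td}{\mathbb{T}^d}
\newcommand{\rd}{\mathbb{R}^d}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\Hu}{\overline{H}}
\newcommand{\Hl}{\underline{H}}
\newcommand{\Jc}{J_{\mathrm{c}}}
\newcommand{\Jr}{J_{\mathrm{rob}}}
\newcommand{\Au}{A_{\mathrm{u}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\lk}{\operatorname{lk}}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{Step #1.}\ }

\title{Smooth feedback strategies, knots and the max--min formula in weak KAM theory}
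\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a continuous superlinear Lagrangian on the $d$-dimensional torus. For $d\geq 4$, we construct smooth stationary feedback strategies that are nearly optimal for the long-run average cost from every initial state. As a consequence, the effective Hamiltonian is given by a max--min formula over smooth functions, dual to the classical min--max formula. We show that this formula holds for all convex Hamiltonians if and only if $d\notin\{2,3\}$, and for all mechanical Hamiltonians if and only if $d\neq 3$. The obstruction in dimension three is knotting of the minimizers. For mechanical Lagrangians in every dimension, the best cost guaranteed by a continuous feedback, or by an arbitrary feedback under small measurement errors, equals the infimum of the mean action over unknotted loops.

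\smallskip\noindent\textbf{MSC codes:} 49N35, 49L25, 35F21, 37J51, 57K10.
\end{abstract}

\section{Introduction}
This paper asks whether a smooth stationary feedback can bring the long-run average cost of a Lagrangian on the torus arbitrarily close to its minimum from all initial states at once.

We begin with the setting. Let $L$ be a continuous superlinear Lagrangian on $\td\times\rd$, and let $H(x,p)\triangleq\max_v[pv-L(x,v)]$. As $r\to\infty$, the infimum of the averaged cost
\[\frac1r\int_0^rL(x(t),\dot x(t))\,dt\]
tends to $-\Hu$. Here $\Hu$, the effective Hamiltonian or Ma\~n\'e critical value, is the only constant for which the equation
\begin{equation}\label{eq:HJ}H(x,-\nabla\varphi)=\Hu\end{equation}
has a viscosity solution \cite{LPV,Fathi,Tran}.

For a Tonelli Lagrangian, the optimal velocity is a continuous function of the position on the Mather set. This gives no feedback for the remaining initial states. Recently, Averboukh \cite{Av} constructed strategies that are nearly optimal from every initial state for an arbitrary continuous superlinear $L$. They rely on proximal aiming \cite{CLS}, may be discontinuous, and are implemented by the step-by-step scheme of Krasovskii and Subbotin \cite{KS}. Nearly optimal patchy feedbacks \cite{BP} are discontinuous as well. One might expect that this cannot be avoided: solutions of \eqref{eq:HJ} usually have singularities, and no continuous feedback on the torus makes an equilibrium globally asymptotically stable \cite{BB}.

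The question can be stated in terms of the Hamiltonian alone. The classical formula
\begin{equation}\label{eq:minmax}\Hu=\inf_{\phi\in C^\infty(\td)}\ \max_{x\in\td}H(x,-\nabla\phi(x))\end{equation}
is obtained by mollifying a subsolution (see \cite{CIPP,Tran}, and \cite{Nak} for quasiconvex $H$). It underlies numerical methods for $\Hu$ \cite{GO}. Mollification does not preserve supersolutions, and for the dual quantity
\begin{equation}\label{eq:maxmin}\Hl\triangleq\sup_{\phi\in C^\infty(\td)}\ \min_{x\in\td}H(x,-\nabla\phi(x))\end{equation}
the only general result we are aware of is the elementary bound $\Hl\leq\Hu$ (see, e.g., \cite[Remarks 4.3]{Vit}). Equality is known when $\phi$ is allowed to be a nonsmooth viscosity supersolution \cite[\S2]{Nak}. We show that $-\Hl$ is the best average cost that a stationary feedback can guarantee under small measurement errors. If $L$ is convex in $v$, it is also the best average cost guaranteed by a continuous feedback.

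Our main result, Theorem~\ref{th:main}, determines the dimensions in which $\Hl=\Hu$. By a mechanical Lagrangian we mean one of the form $\frac12|v|^2+W(x)-Pv$, where $W$ is continuous and $P$ is a constant covector.
\begin{itemize}
\item If $d\geq4$, nearly optimal $C^\infty$ strategies exist for every continuous superlinear $L$, convex or not, and $\Hl=\Hu$.
\item If $d=1$, then $\Hl=\Hu$. If $d=2$, this equality holds for mechanical Lagrangians and fails for some magnetic ones.
\item If $d=3$, it fails for an open set of mechanical Lagrangians, which contains real-analytic ones. For these, the discontinuity of the strategies of \cite{Av} cannot be removed, and no stationary strategy stays nearly optimal under small measurement errors.
\end{itemize}
We also compute the loss. The best cost of a continuous feedback equals the infimum of the mean action over the \emph{unknotted} loops, that is, the images of a coordinate circle under diffeomorphisms of the torus. We prove this for all $L$ when $d\neq3$. When $d=3$, we prove it under a condition that covers all mechanical Lagrangians. We do not know whether that condition can be dropped.

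Several ideas are borrowed. The relation between measurement errors and smooth supersolutions is an average-cost analogue of a theorem of Ledyaev and Sontag on stabilization \cite{LS}. Our smooth strategies are built from the textbook equilibrium on the circle that attracts all points without being stable. The three-dimensional lower estimate combines Schwartzman's cross-sections \cite{Sch} with the existence of topologically monotone periodic orbits, due to Boyland for the annulus \cite{Boy} and to Le~Calvez and Parwani for the torus \cite{LeC,Par}. The use of cheap channels in $\T^3$ goes back to Hedlund \cite{Hed}.

The remaining sections are arranged as follows. Section~\ref{s:not} introduces strategies and loops. Section~\ref{s:rob} relates $\Hl$ to feedback control. Section~\ref{s:up} constructs smooth strategies from unknotted loops. Section~\ref{s:low} goes in the opposite direction and extracts an unknotted loop from a continuous strategy. Section~\ref{s:ex} contains the examples in dimensions three and two. The max--min formula is derived in Section~\ref{s:main}.

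\section{Definitions and notation}\label{s:not}
\subsection{Phase space and Lagrangian}
Let $\td\triangleq\rd/\Z^d$. Functions on $\td$ are identified with periodic functions on $\rd$. Velocities are columns, while momenta and gradients are rows. The word ``smooth'' means $C^\infty$.

Throughout the paper, $L:\td\times\rd\to\R$ is continuous and
\[\lim_{|v|\to\infty}\ \inf_{x\in\td}\frac{L(x,v)}{|v|}=+\infty.\]
Then $H$ is continuous, convex in $p$ and superlinear, and every Hamiltonian with these properties arises in this way. The convex envelope
\[L^{**}(x,v)\triangleq\max_p\,[pv-H(x,p)]\leq L(x,v)\]
is a continuous superlinear Lagrangian with the same Hamiltonian.

Let $\varphi$ be a viscosity solution of \eqref{eq:HJ}, and let $\phi\in C^1(\td)$. Testing the equation at a maximum point and at a minimum point of $\varphi-\phi$, we obtain
\begin{equation}\label{eq:comp}\min_xH(x,-\nabla\phi(x))\leq\Hu\leq\max_xH(x,-\nabla\phi(x)).\end{equation}
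In particular, $\Hl\leq\Hu$. The supremum in \eqref{eq:maxmin} does not change if $C^\infty$ is replaced by $C^1$.

\subsection{Feedback strategies}
A strategy is an arbitrary map $\bv:\td\to\rd$. If $\bv$ is continuous, its \emph{motions} are the solutions of $\dot x=\bv(x)$ with all possible initial states. Let $I_r(\bv)$ be the maximum of $\int_0^rL(x,\dot x)\,dt$ over all motions. The function $r\mapsto I_r(\bv)$ is subadditive and $|I_r(\bv)|\leq Cr$, so the limit below exists.

\begin{definition}
The guaranteed cost of a continuous strategy $\bv$ is
\[J(\bv)\triangleq\lim_{r\to\infty}\frac{I_r(\bv)}r=\inf_{r>0}\frac{I_r(\bv)}r.\]
We denote by $\Jc$ the infimum of $J$ over all continuous strategies.
\end{definition}

\begin{proposition}\label{p:usc}
The functional $J$ is upper semicontinuous in the uniform norm. Hence $\Jc$ is also the infimum of $J$ over smooth strategies. Moreover, each continuous strategy $\bv$ has a motion such that $\int_0^rL(x,\dot x)\,dt\geq rJ(\bv)$ for all $r>0$.
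\end{proposition}
\begin{proof}
If $\bv_n\to\bv$ uniformly, then any sequence of motions of $\bv_n$ has a subsequence converging in $C^1([0,r])$ to a motion of $\bv$. Thus each $I_r$ is upper semicontinuous, and so is $J=\inf_rI_r/r$.

Suppose that the last assertion fails. The set of motions on $[0,\infty)$ is compact for locally uniform convergence. Hence there are $\beta>0$ and $r_1,\dots,r_m>0$ such that each motion satisfies $\int_0^{r_j}L\,dt\leq(J(\bv)-\beta)r_j$ for some $j$. Applying this successively to time shifts of a motion, we get $I_r(\bv)\leq(J(\bv)-\beta)r+C$. This contradicts the definition of $J(\bv)$.
\end{proof}

For a possibly discontinuous strategy, we use the step-by-step scheme with inexact measurements. An \emph{$\eta$-motion} of $\bv$ on $[0,r]$ is a piecewise linear curve for which there are a partition $\{t_i\}$ of $[0,r]$ and points $y_i\in\td$ such that
\[t_{i+1}-t_i\leq\eta,\qquad\dist(y_i,x(t_i))\leq\eta,\qquad\dot x=\bv(y_i)\ \text{ on }(t_i,t_{i+1}).\]

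\begin{definition}
The robust cost of a strategy $\bv$ is
\[J^*(\bv)\triangleq\lim_{\eta\downarrow0}\ \limsup_{r\to\infty}\ \sup\Big\{\frac1r\int_0^rL(x,\dot x)\,dt:\ x(\cdot)\text{ is an $\eta$-motion of }\bv\Big\}.\]
We denote by $\Jr$ the infimum of $J^*$ over all strategies.
\end{definition}
As in \cite{LS}, the errors are not required to be small compared with the sampling step.

\subsection{Loops}
A \emph{loop} is a Lipschitz curve $\gamma:\R\to\td$ with a specified period $T>0$. Its homology class and mean action are
\[[\gamma]\triangleq\int_0^T\dot\gamma\,dt\in\Z^d,\qquad A(\gamma)\triangleq\frac1T\int_0^TL(\gamma,\dot\gamma)\,dt.\]
By dominated convergence, mollification at a small scale preserves $[\gamma]$ and changes $A(\gamma)$ arbitrarily little. The same is true of perturbations that are small in the Lipschitz norm.

We use the formula
\begin{equation}\label{eq:loops}-\Hu=\inf\{A(\gamma):\gamma\text{ is a loop}\}.\end{equation}
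For continuous $L$, it follows from two results of \cite{Av}. First, every absolutely continuous curve satisfies $\int_0^rL\,dt\geq\varphi(x(0))-\varphi(x(r))-\Hu r$ \cite[\S4]{Av}. Second, for all $\varepsilon,r>0$, some piecewise linear curve satisfies $\int_0^rL\,dt\leq\varphi(x(0))-\varphi(x(r))-\Hu r+(r+1)\varepsilon$ \cite[\S3]{Av}. It suffices to close the latter curve by a shortest segment run in unit time and to let $r\to\infty$.

\begin{definition}
A loop is \emph{simple} if it defines a smooth embedding of $\R/T\Z$. It is \emph{unknotted} if $\gamma(t)=\Phi(t/T,0,\dots,0)$ for some smooth diffeomorphism $\Phi$ of $\td$. We set
\[\Au\triangleq\inf\{A(\gamma):\gamma\text{ is unknotted}\},\qquad A_0\triangleq\inf\{A(\gamma):[\gamma]=0\}.\]
\end{definition}
An unknotted loop is simple, and its class is primitive, i.e., it belongs to a basis of $\Z^d$.

\begin{proposition}\label{p:crit}
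A simple loop $\gamma$ is unknotted in each of the following cases:
\begin{itemize}
\item[(a)] a diffeomorphism of $\td$ maps its image onto a straight circle $\{x+sh:s\in\R\}$, where $h\in\Z^d\setminus\{0\}$;
\item[(b)] $d=2$ and $[\gamma]\neq0$;
\item[(c)] $d\geq4$ and $[\gamma]$ is primitive.
\end{itemize}
\end{proposition}
\begin{proof}
In case (a), we may take $h$ primitive. Composing with an affine automorphism of $\td$, we may assume that $\gamma(Ts)=(g(s),0,\dots,0)$ for a diffeomorphism $g$ of the circle. Then $\Phi=g\times\mathrm{id}$ has the required property.

Case (b) reduces to (a) by the classification of simple closed curves on $\T^2$ \cite[Ch.~1]{FM}. In case (c), $\gamma$ is homotopic to the embedded straight circle with direction $[\gamma]$. Homotopic embeddings of a circle in a manifold of dimension at least four are isotopic \cite{Whi}, and the isotopy extends to the ambient manifold \cite[Ch.~8]{Hir}. So this case also reduces to (a).
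\end{proof}

\begin{proposition}\label{p:rest}
One has $\Au\leq\min_xL(x,0)$.
\end{proposition}
\begin{proof}
Fix $x_0\in\td$. For $\delta>0$, let $\gamma_\delta(t)\triangleq x_0+s(t)e_1$, where $\dot s=\delta+\sin^2(\pi s)$. This loop is unknotted by Proposition~\ref{p:crit}(a). As $\delta\to0$, its period tends to infinity, whereas the time per period spent outside any fixed neighborhood of $x_0$ stays bounded. Hence $A(\gamma_\delta)\to L(x_0,0)$.
\end{proof}

\section{Smooth supersolutions and measurement errors}\label{s:rob}
\begin{theorem}\label{th:rob}
One has $-\Hu\leq-\Hl=\Jr\leq\Jc$. If $L$ is convex in $v$, then $\Jr=\Jc$.
\end{theorem}

The proof uses a standard averaging identity.

\begin{lemma}\label{l:av}
Let $\bw$ be a smooth strategy with flow $X_t$, let $\ell\in C^\infty(\td)$, and let $r>0$. Then there is $\phi\in C^\infty(\td)$ such that
\[\nabla\phi(x)\bw(x)+\ell(x)=\frac1r\int_0^r\ell(X_tx)\,dt.\]
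\end{lemma}
\begin{proof}
Put $\phi(x)\triangleq\int_0^r(1-t/r)\ell(X_tx)\,dt$. Then $\nabla\phi(x)\bw(x)=\int_0^r(1-t/r)\frac{d}{dt}\ell(X_tx)\,dt$, and we integrate by parts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rob}]
The first inequality follows from \eqref{eq:comp}. The rest takes three steps.

\step1 Let $\bw$ be a smooth strategy with flow $X_t$. Assume that $\ell\in C(\td)$, $r>0$ and $a\in\R$ satisfy
\begin{equation}\label{eq:ell}\ell(x)\geq L^{**}(x,\bw(x)),\qquad\int_0^r\ell(X_tx)\,dt\leq ar\qquad\text{for all }x\in\td.\end{equation}
We claim that $-\Hl\leq a$. Apply Lemma~\ref{l:av} to a smooth function $\ell_\varepsilon$ with $\ell\leq\ell_\varepsilon\leq\ell+\varepsilon$. The resulting function $\phi$ satisfies
\[H(x,-\nabla\phi)\geq-\nabla\phi\,\bw-L^{**}(x,\bw)\geq-\nabla\phi\,\bw-\ell_\varepsilon\geq-a-\varepsilon,\]
which proves the claim. Taking $\ell=L(\cdot,\bw(\cdot))$ and $a=I_r(\bw)/r$, and using Proposition~\ref{p:usc}, we obtain $-\Hl\leq\Jc$.

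\step2 We show that $-\Hl\leq\Jr$. Let $J^*(\bv)<a$. Then there are $\eta,r>0$ such that every $\eta$-motion of $\bv$ on $[0,r]$ has cost at most $ar$. Take a finite smooth partition of unity $\{\psi_j\}$ with $\psi_j$ supported in the ball of radius $\eta/2$ about a point $z_j$. Put
\[v_j\triangleq\bv(z_j),\qquad\bw(x)\triangleq\sum_j\psi_j(x)v_j,\qquad\ell(x)\triangleq\sum_j\psi_j(x)L(x,v_j).\]
The first inequality in \eqref{eq:ell} holds by convexity of $L^{**}$.

To check the second one, let $x(\cdot)$ be a motion of $\bw$. Divide $[0,r]$ into $n$ equal intervals. Define a curve $x_n(\cdot)$ that starts at $x(0)$ and, on each of these intervals $\Delta$, uses the velocities $v_j$ one after another for the times $\int_\Delta\psi_j(x(t))\,dt$. Then $x_n$ coincides with $x$ at the endpoints of each $\Delta$, so $\dist(x_n(t),x(t'))\leq C/n$ for $t,t'\in\Delta$. If $v_j$ is used on $\Delta$ for a positive time, then $\dist(x(t'),z_j)\leq\eta/2$ for some $t'\in\Delta$. Hence $x_n$ is an $\eta$-motion of $\bv$ for large $n$. By uniform continuity of the functions $L(\cdot,v_j)$, its cost tends to $\int_0^r\ell(x(t))\,dt$. Thus \eqref{eq:ell} holds, and $-\Hl\leq a$.

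\step3 Let $k<\Hl$, and take a smooth $\phi$ with $H(x,-\nabla\phi(x))>k$ for all $x$. Choose
\[\bv(y)\in\operatorname*{Argmin}_{v\in\rd}\big[\nabla\phi(y)v+L(y,v)\big].\]
By superlinearity, $\bv$ is bounded. By uniform continuity, there is $\delta>0$ such that
\begin{equation}\label{eq:aim}\nabla\phi(x)\bv(y)+L(x,\bv(y))\leq-k\quad\text{whenever }\dist(x,y)\leq\delta.\end{equation}
For small $\eta$, we may integrate \eqref{eq:aim} along any $\eta$-motion. This gives
\begin{equation}\label{eq:int}\int_0^rL(x,\dot x)\,dt\leq-kr+\max\phi-\min\phi.\end{equation}
Hence $J^*(\bv)\leq-k$, and $\Jr\leq-\Hl$.

Finally, let $L$ be convex in $v$. Define $\bw$ from this $\bv$ as in Step~2, with $\eta=\delta$. By \eqref{eq:aim} and convexity, $\nabla\phi\,\bw+L(x,\bw)\leq-k$. So \eqref{eq:int} holds for all motions of $\bw$, and $\Jc\leq-\Hl$.
\end{proof}

\section{Smooth strategies and upper estimate}\label{s:up}
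The average cost does not require a good periodic motion to be stable. It is enough that this motion attracts all others, with a uniform bound on the time spent away from it.

\begin{theorem}\label{th:up}
For every unknotted loop $\gamma$, there is a smooth strategy $\bv$ with $J(\bv)=A(\gamma)$. Consequently, $\Jc\leq\Au$.
\end{theorem}
\begin{proof}
Let $\gamma(t)=\Phi(t/T,0)$. In the coordinates $x=\Phi(\theta,z)$, where $\theta\in\T$ and $z\in\T^{d-1}$, define $\bv$ by the system
\begin{equation}\label{eq:model}\dot\theta=1/T,\qquad\dot z_i=\sin^2(\pi z_i),\quad i=1,\dots,d-1.\end{equation}
Let $\ell(\theta,z)$ be the function $L(x,\bv(x))$ in these coordinates. The mean value of $\ell(\cdot,0)$ is $A(\gamma)$.

Given $\varepsilon>0$, choose $\delta\in(0,1/2)$ such that $|\ell(\theta,z)-\ell(\theta,0)|\leq\varepsilon$ whenever each $z_i$ is within distance $\delta$ of $0\in\T$. Along a motion, $z_i$ either stays at $0$ or increases inside $(0,1)$. So it spends a time of at most $\sin^{-2}(\pi\delta)$ in $[\delta,1-\delta]$. Therefore, for all motions and all $r>0$,
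\[\Big|\int_0^rL(x,\dot x)\,dt-rA(\gamma)\Big|\leq\varepsilon r+C_\varepsilon.\]
This yields $J(\bv)=A(\gamma)$.
\end{proof}

Next, we compare unknotted loops with arbitrary ones.

\begin{proposition}\label{p:high}
If $d\geq4$, then $\Au=-\Hu$.
\end{proposition}
\begin{proof}
By \eqref{eq:loops}, it suffices to show that $\Au<a$ whenever some loop $\gamma$ satisfies $A(\gamma)<a$. Write $[\gamma]=mh_1$, where $m\in\Z$ and $h_1,\dots,h_d$ is a basis of $\Z^d$. Let $\gamma_n$ be the loop that runs $n$ times along $\gamma$ and then moves with velocity $h_2$ for unit time. Its class $nmh_1+h_2$ is primitive, and $A(\gamma_n)<a$ for large $n$.

Mollify $\gamma_n$. Then make it simple by a $C^1$-small perturbation, which is possible because $d\geq3$ \cite[Ch.~2]{Hir}. The class is unchanged, and the mean action remains less than $a$. By Proposition~\ref{p:crit}(c), the resulting loop is unknotted.
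\end{proof}

In dimension two, we use the classical splitting of a curve at its crossings.

\begin{proposition}\label{p:two}
If $d=2$, then $\min\{\Au,A_0\}=-\Hu$.
\end{proposition}
\begin{proof}
Let $A(\gamma)<a$. By mollification, linear interpolation and a small displacement of the vertices, we may assume that $\gamma$ is a closed polygon whose edges are short, nondegenerate and pairwise nonparallel. Then there are only finitely many pairs $0\leq t_1<t_2<T$ with $\gamma(t_1)=\gamma(t_2)$.

Such a pair splits $\gamma$ into two loops, each having fewer pairs. Since $A(\gamma)$ is a convex combination of their mean actions, one of them has mean action less than $a$. After finitely many splittings, we reach a polygon without self-intersections. Rounding its corners gives a simple loop with mean action less than $a$. Either its class is zero, or it is unknotted by Proposition~\ref{p:crit}(b). It remains to use \eqref{eq:loops}.
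\end{proof}

\section{Lower estimate}\label{s:low}
\begin{theorem}\label{th:low}
If $d\leq2$, then $\Jc\geq\Au$. If $d=3$, then $\Jc\geq\min\{\Au,A_0\}$.
\end{theorem}

In dimension three, a periodic motion of a strategy may be knotted. We shall see that, for the strategies in question, it then forces another periodic motion that is unknotted. The tool is the following result \cite[Main Theorem and \S1.2]{Par}.

\begin{quote}
\emph{Let $g$ be a homeomorphism of $\T^2$ isotopic to the identity. If $g$ has a periodic orbit with nonzero rotation vector, then it has a periodic orbit $O$ with the same rotation vector such that $g$ is isotopic relative to $O$ to a homeomorphism of finite order.}
\end{quote}

We need it in the form below.

\begin{lemma}\label{l:mono}
Let $g$ be a diffeomorphism of $\T^2$ that is isotopic to the identity and has a periodic point. Then there are a periodic orbit $O$ of $g$ and a diffeomorphism $\Psi$ of $\T^2$ such that $\Psi g\Psi^{-1}$ is smoothly isotopic, relative to $\Psi(O)$, to a translation.
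\end{lemma}
\begin{proof}
Suppose first that the periodic point has zero rotation vector for some lift of $g$. This lift is an orientation-preserving homeomorphism of the plane with a periodic point. By Brouwer's theorem, it has a fixed point. Let $O$ consist of the corresponding fixed point of $g$. Composing a smooth isotopy from $g$ to the identity with suitable translations, we get an isotopy relative to $O$.

Otherwise, take the orbit $O$ from the quoted theorem. The mapping class of $g$ on the torus with marked set $O$ has finite order. By the Fenchel--Nielsen theorem \cite[Theorem 7.1]{FM}, it contains a conformal automorphism of some complex structure on the torus. This automorphism acts trivially on homology, so in uniformizing coordinates it is a translation. Finally, the smooth and topological mapping class groups of a marked surface coincide \cite[\S\S1.4, 2.1]{FM}. Hence both the change of coordinates and the isotopy can be taken smooth.
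\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:low}]
Let $a>\Jc$. If $d=3$, we may assume that $\Jc<A_0$ and take $a<A_0$. By Proposition~\ref{p:usc}, there is a smooth strategy $\bv$ with $J(\bv)<a$. We must show that $\Au<a$. Every periodic motion $\gamma$ satisfies $A(\gamma)\leq J(\bv)$, so it is enough to find an unknotted one.

\step1 If $\bv(x_0)=0$ for some $x_0$, then $\Au\leq L(x_0,0)\leq J(\bv)<a$ by Proposition~\ref{p:rest}. So we assume that $\bv$ has no zeros. If $d=1$, every motion is then an unknotted loop, and the proof is complete. From now on, $d\in\{2,3\}$.

\step2 We perturb $\bv$ to create a periodic motion; this is the elementary $C^0$ closing lemma. Suppose that there is none, and take a recurrent point $y$. Choose flow-box coordinates $(s,u)\in[-\tau,\tau]\times\{|u|\leq\delta_0\}$ in which $\bv=\partial_s$ and $y=(0,0)$. For $\delta<\delta_0$, let $(0,u_1)$ be the first return of $y$ to the disc $\{0\}\times\{|u|\leq\delta\}$. The arc of the motion from $(\tau,0)$ to $(0,u_1)$ does not meet $(0,\tau)\times\{|u|\leq\delta\}$.

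Fix a smooth function $\chi:[0,\tau]\to[0,1]$ equal to $1$ near $0$ and to $0$ near $\tau$. The curve $s\mapsto(s,\chi(s)u_1)$ closes the arc to a simple loop $\gamma$ with $|\dot\gamma-\bv(\gamma)|\leq C\delta$. Extend $\dot\gamma-\bv(\gamma)$ to a smooth vector field on $\td$ with the same bound, and add it to $\bv$. For small $\delta$, the new strategy has no zeros and, by Proposition~\ref{p:usc}, its guaranteed cost is less than $a$. We denote it again by $\bv$, and its flow by $X_t$.

If $d=2$, the periodic motion $\gamma$ has nonzero class. Indeed, otherwise it would lift to a closed orbit in $\R^2$, which would enclose a zero of $\bv$. By Proposition~\ref{p:crit}(b), $\gamma$ is unknotted. It remains to treat $d=3$.

\step3 Consider the compact convex set
\[R\triangleq\Big\{\int\bv\,dm:\ m\text{ is an $X_t$-invariant probability measure}\Big\}\subset\R^3.\]
We claim that $0\notin R$. Each extreme point of $R$ is given by an ergodic measure. So, if $0\in R$, then $0=\sum_j\lambda_j\int\bv\,dm_j$ for finitely many ergodic measures $m_j$ and positive weights $\lambda_j$ with sum $1$. By Birkhoff's theorem, there are motions whose displacements in $\R^3$ during the times $\lambda_jr$ equal $\lambda_jr\int\bv\,dm_j+o(r)$. The sum of these displacements is $o(r)$, and the total cost of these arcs is at most $rJ(\bv)+o(r)$.

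Join suitable lifts of the arcs by segments of bounded length, and close the curve in $\R^3$ by a segment of length $o(r)$. Run all these segments at unit speed. We obtain a loop with zero class and mean action at most $J(\bv)+o(1)$. This contradicts $J(\bv)<A_0$.

\step4 Following Schwartzman \cite{Sch}, we construct a cross-section. By Step~3, some covector $q$ is positive on $R$. This condition is open and invariant under positive scaling, so we may take $q$ integer and primitive. There is $r>0$ such that $\int_0^rq\bv(X_tx)\,dt>0$ for all $x$. Otherwise, a limit of occupation measures would be an invariant measure with $\int q\bv\,dm\leq0$. Lemma~\ref{l:av} with $\ell=q\bv$ now gives a smooth $\psi$ such that
\[(q+\nabla\psi(x))\bv(x)>0\quad\text{for all }x\in\T^3.\]
Hence $f(x)\triangleq qx+\psi(x)\bmod1$ is a submersion $\T^3\to\T$, and thus a fibration. It induces the surjection $q:\Z^3\to\Z$ on fundamental groups. By the homotopy exact sequence, the fiber $\Sigma\triangleq f^{-1}(0)$ is connected, and its fundamental group is mapped isomorphically onto $\ker q\cong\Z^2$. Thus $\Sigma$ is a two-dimensional torus.

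Rescale $\bv$ so that $f$ grows at unit rate along motions, and let $g:\Sigma\to\Sigma$ be the time-one map. The rescaled flow identifies $\T^3$ with the mapping torus
\[M_g\triangleq\Sigma\times[0,1]\big/\big((y,1)\sim(g(y),0)\big).\]
The images of motions become the suspensions of orbits of $g$. The inclusion $\iota:\Sigma\to\T^3$ is homotopic to $\iota\circ g$ and is injective on first homology. So $g$ acts trivially on $H_1(\Sigma)$, and hence is isotopic to the identity.

\step5 By Step~2, $g$ has a periodic point. Let $O$ and $\Psi$ be given by Lemma~\ref{l:mono}, and let $g_0(z)=z+w$, $w\in\R^2$, be the translation from that lemma. The conjugacy and the isotopy define a diffeomorphism $M_g\to M_{g_0}$. Since the isotopy is relative to $\Psi(O)$, this diffeomorphism maps the suspension of $O$ onto the suspension of $\Psi(O)$. The diffeomorphism
\[M_{g_0}\to\T^3,\qquad(z,s)\mapsto(z+sw,s),\]
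maps the latter onto a straight circle. By Proposition~\ref{p:crit}(a), the periodic motion of $\bv$ through $O$, taken with its least period, is unknotted.
\end{proof}

\section{Examples with a gap}\label{s:ex}
\subsection{A knotted channel in dimension three}
Let $Q\triangleq[0,1]\times[-\frac12,\frac12]^2$. Take a smooth arc from $(0,0,0)$ to $(1,0,0)$ that coincides with the $x_1$-axis near its endpoints, lies in the interior of $Q$ apart from them, and is tied in a trefoil knot. Its projection is a closed curve $K\subset\T^3$ of class $e_1$. Let $\Lambda$ be its length.

\begin{theorem}\label{th:knot}
Let $W\in C(\T^3)$ be nonnegative and vanish exactly on $K$. There is $\lambda_0>0$ such that, for $0<\lambda<\lambda_0$, the Lagrangian
\[L(x,v)\triangleq\tfrac12|v|^2+W(x)-\lambda v_1\]
satisfies $\Hl=0$ and $\Hu\geq\lambda^2/(2\Lambda^2)$.
\end{theorem}

Thus the optimal average cost is negative, while no continuous strategy guarantees less than the cost of resting at a point of $K$.

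\begin{proof}
Moving along $K$ with speed $\lambda/\Lambda$ has mean action $-\lambda^2/(2\Lambda^2)$. By \eqref{eq:loops}, this gives the bound on $\Hu$. Theorems~\ref{th:rob} and~\ref{th:up} and Proposition~\ref{p:rest} give $-\Hl\leq\Jc\leq\Au\leq0$. It remains to show that $\Hl\leq0$.

Let $\widetilde K\subset\R^3$ be the preimage of $K$, and let $N$ be its open $2\delta$-neighborhood. We fix $\delta\in(0,1/2)$ so small that:
\begin{itemize}
\item $N$ meets each plane $\{x_1=j\}$, $j\in\Z$, in discs with disjoint closures centered at the integer points;
\item $E\triangleq Q\setminus N$ is a cube with a knotted tunnel, and so is homeomorphic to the exterior of the trefoil.
\end{itemize}
Put
\[w_0\triangleq\min\big\{\sqrt{2W(x)}:\dist(x,\widetilde K)\geq\delta\big\}>0,\qquad\lambda_0\triangleq w_0\delta/2.\]
Let $0<\lambda<\lambda_0$, and suppose that $\Hl>0$. Since $H(x,p)=\frac12|p+\lambda e_1^\top|^2-W(x)$, there is a smooth periodic $\phi$ such that the function $U(x)\triangleq\lambda x_1-\phi(x)$ satisfies
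\[|\nabla U|>\sqrt{2W}\quad\text{on }\R^3.\]

\step1 We show that the complement of a gradient line of $U$ has a cyclic fundamental group. The field $\nabla U^\top/|\nabla U|^2$ is smooth and periodic, and its flow $Y_s$ increases $U$ at unit rate. Hence $(y,s)\mapsto Y_sy$ is a diffeomorphism of $S\times\R$ onto $\R^3$, where $S\triangleq\{U=0\}$. So $S$ is a contractible surface without boundary, that is, a plane. Fix $y\in S$, and put $\sigma(s)\triangleq Y_sy$ and $\Gamma\triangleq\sigma(\R)$. Then $\Gamma$ is a properly embedded line, and
\begin{equation}\label{eq:pi1}\pi_1(\R^3\setminus\Gamma)\cong\pi_1(S\setminus\{y\})\cong\Z.\end{equation}
Moreover,
\begin{equation}\label{eq:sigma}|\lambda\sigma_1(s)-s|\leq\|\phi\|_\infty,\qquad\sqrt{2W(\sigma(s))}\,|\dot\sigma(s)|\leq1.\end{equation}

\step2 We claim that there is $j\in\Z$ such that
\begin{equation}\label{eq:slab}\Gamma\cap\{j\leq x_1\leq j+1\}\subset N.\end{equation}
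Otherwise, for each $i\geq0$, there is $s_i$ with $2i\leq\sigma_1(s_i)\leq2i+1$ and $\sigma(s_i)\notin N$. In the ball of radius $\delta$ about $\sigma(s_i)$, we have $\sqrt{2W}\geq w_0$. By \eqref{eq:sigma}, the curve $\sigma$ spends a time of at least $w_0\delta$ in this ball. The balls with $i=0,\dots,n-1$ are disjoint and lie in $\{-1\leq x_1\leq2n\}$. The first inequality in \eqref{eq:sigma} bounds the time spent in this region, and we get
\[nw_0\delta\leq\lambda(2n+1)+2\|\phi\|_\infty.\]
For large $n$, this contradicts $\lambda<\lambda_0$.

\step3 For a closed curve $c$ in $\R^3\setminus\Gamma$, let $\lk(c)\in\Z/2$ be the intersection number modulo $2$ of $\Gamma$ with a singular disc bounded by $c$. This defines a homomorphism on $\pi_1(\R^3\setminus\Gamma)$.

By \eqref{eq:sigma}, $\sigma_1(s)\to\pm\infty$ as $s\to\pm\infty$. So $\Gamma$ meets the plane $\{x_1=j\}$ in a compact set, with odd intersection number. By \eqref{eq:slab}, this set lies in finitely many of the discs forming $N\cap\{x_1=j\}$. Hence the boundary $c$ of one of these discs has $\lk(c)=1$. After an integer translation of $\Gamma$, we may assume that $j=0$ and that this disc is centered at the origin. Then $E\cap\Gamma=\varnothing$ by \eqref{eq:slab}, and $c$ is a meridian on the torus $\partial E$.

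\step4 Take a base point on $c$. The trefoil group is
\[\pi_1(E)=\langle\alpha,\beta\mid\alpha\beta\alpha=\beta\alpha\beta\rangle,\]
where $\alpha$ is the class of $c$ \cite{Rol}. The rule $\rho(\alpha)=(12)$, $\rho(\beta)=(23)$ defines a surjection $\rho$ onto the symmetric group $\mathfrak S_3$. The parity of $\rho$ and the restriction of $\lk$ are nontrivial homomorphisms $\pi_1(E)\to\Z/2$. They coincide because $H_1(E)\cong\Z$. The group $\rho(\pi_1(\partial E))$ is abelian and contains $(12)$, so it equals $\{1,(12)\}$. Consequently,
\begin{equation}\label{eq:glue}\rho(\xi)=(12)^{\lk(\xi)}\quad\text{for all }\xi\in\pi_1(\partial E).\end{equation}

Let $F\triangleq(\R^3\setminus\Gamma)\setminus\operatorname{int}E$. This set is path connected, since $\R^3\setminus\Gamma$ and $\partial E$ are. We have $E\cup F=\R^3\setminus\Gamma$, and $E\cap F=\partial E$ is a bicollared torus. By \eqref{eq:glue} and van Kampen's theorem, $\rho$ and the homomorphism $\xi\mapsto(12)^{\lk(\xi)}$ on $\pi_1(F)$ combine into a surjection $\pi_1(\R^3\setminus\Gamma)\to\mathfrak S_3$. This contradicts \eqref{eq:pi1}.
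\end{proof}

\begin{remark}\label{r:open}
Both $\Hl$ and $\Hu$ are $1$-Lipschitz functions of $W$ in the uniform norm, by \eqref{eq:minmax} and \eqref{eq:maxmin}. Hence, for fixed $\lambda\in(0,\lambda_0)$, the inequality $\Hl<\Hu$ holds for a nonempty open set of potentials in $C(\T^3)$. This set contains trigonometric polynomials.
\end{remark}

\subsection{A magnetic example in dimension two}
Let $\chi:\R\to[0,1]$ be smooth and supported in $(0,1/6)$, with $\chi(1/8)=1$. On the disc $D\triangleq\{|x|<1/3\}\subset\T^2$, put $b(x)\triangleq\chi(|x|)(-x_2,x_1)/|x|$, and extend $b$ by zero.

\begin{proposition}\label{p:mag}
For $L(x,v)\triangleq\frac12|v|^2-b(x)v$, one has $\Hl<\Hu=\frac12$.
\end{proposition}
\begin{proof}
We have $L\geq-\frac12$, with equality along the circle $|x|=1/8$ run counterclockwise at unit speed. So $\Hu=\frac12$.

Let $\gamma$ be an unknotted loop of length $\Lambda$ and period $T$. It is not contained in $\overline D$. Let $n$ be the number of components of $\gamma\cap D$ that meet the support of $b$. Each of them is a simple arc with endpoints on $\partial D$, and it has length at least $1/3$ outside this support. Hence $\int_\gamma b\,dx\leq\Lambda-n/3$. Each such arc, together with an arc of $\partial D$, bounds a subdomain of $D$. By Green's formula, $\int_\gamma b\,dx\leq nB$, where $B\triangleq\int_D|\operatorname{curl}b|$.

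Eliminating $n$, we get $\int_\gamma b\,dx\leq\kappa\Lambda$ with $\kappa\triangleq3B/(3B+1)<1$. Therefore
\[A(\gamma)\geq\tfrac12(\Lambda/T)^2-\kappa\Lambda/T\geq-\tfrac12\kappa^2.\]
By Theorems~\ref{th:rob} and~\ref{th:low}, $\Hl=-\Jc\leq-\Au\leq\kappa^2/2<1/2$.
\end{proof}

\section{Max--min formula}\label{s:main}
We say that $L$ satisfies condition (M) if there is a covector $P$ such that
\begin{equation}\tag{M}L(x,v)+Pv\geq L(x,0)\quad\text{for all }x,v.\end{equation}
Every mechanical Lagrangian satisfies it. We can now collect the preceding estimates into the main theorem.

\begin{theorem}\label{th:main}
Let $L$ be continuous and superlinear.
\begin{itemize}
\item[(i)] Let $d\geq4$, or let $d=2$ and (M) hold. Then, for every $\varepsilon>0$, there are a smooth strategy and a constant $C$ such that all motions of this strategy satisfy
\[\int_0^rL(x(t),\dot x(t))\,dt\leq(-\Hu+\varepsilon)r+C\quad\text{for all }r>0.\]
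\item[(ii)] The formula
\begin{equation}\label{eq:main}\Hu=\sup_{\phi\in C^\infty(\td)}\ \min_{x\in\td}H(x,-\nabla\phi(x))\end{equation}
holds for all $L$ if and only if $d\notin\{2,3\}$. It holds for all mechanical Lagrangians if and only if $d\neq3$.
\item[(iii)] Let $d\neq3$, or let $d=3$ and $\Au\leq A_0$; the last inequality follows from (M). Then $\Jc=\Au$. If, in addition, $L$ is convex in $v$, then
\[-\Hl=\Jr=\Jc=\inf\{A(\gamma):\gamma\text{ is an unknotted loop}\}.\]
\end{itemize}
\end{theorem}
\begin{proof}
By Theorems~\ref{th:rob} and~\ref{th:up},
\begin{equation}\label{eq:chain}-\Hu\leq-\Hl=\Jr\leq\Jc\leq\Au.\end{equation}
Under (M), each loop with $[\gamma]=0$ has $A(\gamma)\geq\min_xL(x,0)$. So $\Au\leq A_0$ by Proposition~\ref{p:rest}.

In the cases listed in (i), Propositions~\ref{p:high} and~\ref{p:two} give $\Au=-\Hu$. Thus all terms of \eqref{eq:chain} are equal. This proves (i), and it proves \eqref{eq:main} in these cases. It also proves (iii) for $d\geq4$. For $d\leq3$, statement (iii) follows from \eqref{eq:chain} and Theorems~\ref{th:low} and~\ref{th:rob}. The negative assertions in (ii) are Theorem~\ref{th:knot} and Proposition~\ref{p:mag}.

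It remains to prove \eqref{eq:main} for $d=1$. Suppose that $\Hl<k<\Hu$. Applying \eqref{eq:chain} and Proposition~\ref{p:rest} to $L^{**}$, we get
\[\max_x\min_pH(x,p)=-\min_xL^{**}(x,0)\leq\Hl<k.\]
Hence $\{p:H(x,-p)\leq k\}$ is an interval $[p_-(x),p_+(x)]$ whose endpoints are continuous in $x$. If $\int p_-\leq0\leq\int p_+$, then a convex combination of $p_-$ and $p_+$ is the derivative of a periodic function. By \eqref{eq:comp}, this contradicts $k<\Hu$. If $\int p_+<0$, take $\phi'=p_+-\int p_+$. If $\int p_->0$, take $\phi'=p_--\int p_-$. In both cases $\phi\in C^1(\T)$ and $H(x,-\phi'(x))>k$ everywhere. This contradicts $\Hl<k$.
\end{proof}

Like the min--max formula \cite{Nak}, the max--min formula extends to quasiconvex Hamiltonians.

\begin{corollary}
Let $d\notin\{2,3\}$. Let $H$ be continuous, let $H(x,p)\to\infty$ as $|p|\to\infty$ uniformly in $x$, and let all sets $\{p:H(x,p)\leq k\}$ be convex. Then the constant $\Hu$ in \eqref{eq:HJ} is given by \eqref{eq:main}.
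\end{corollary}
\begin{proof}
The constant $\Hu$ exists by \cite{LPV}, and \eqref{eq:comp} remains valid. Fix $k<\Hu$. It suffices to find a smooth $\phi$ such that the graph of $-\nabla\phi$ misses the compact set $Z\triangleq\{H\leq k\}$. We may assume that $Z\neq\varnothing$.

Let $G(x,\cdot)$ be the convex envelope of the function $p\mapsto\dist^2((x,p),Z)$. Then $G$ is a nonnegative continuous convex superlinear Hamiltonian. Its zero set is $Z$, because the fibers of $Z$ are convex. If its critical value were zero, \eqref{eq:minmax} would give smooth functions $\phi_n$ with $\max_xG(x,-\nabla\phi_n)\to0$. Then $\limsup_n\max_xH(x,-\nabla\phi_n)\leq k$, contrary to \eqref{eq:comp}. So the critical value of $G$ is positive. Theorem~\ref{th:main}(ii) now provides a smooth $\phi$ with $G(x,-\nabla\phi(x))>0$ for all $x$.
\end{proof}

\begin{remark}
The gaps in dimensions two and three are caused by stationarity. Let $\gamma$ be any smooth loop. Consider the time-periodic feedback under which $z\triangleq x-\gamma(t)$ obeys $\dot z_i=\sin^2(\pi z_i)$ for $i=1,\dots,d$. The estimate in the proof of Theorem~\ref{th:up} shows that it guarantees the average cost $A(\gamma)$. By \eqref{eq:loops}, smooth time-periodic feedbacks are therefore nearly optimal in every dimension.
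\end{remark}

\begin{remark}
One case of the formula $\Jc=\Au$ is left open. For $d=3$ and $A_0<\Au$, we have proved only that $A_0\leq\Jc\leq\Au$. In this regime, the flows that compete for the infimum need not have a cross-section, so the argument of Section~\ref{s:low} does not apply.
\end{remark}

\end{document}
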